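# Weight decay must beat gradient noise to induce low rank

Claude

*Autonomous unpublished manuscript*

## Abstract

When two matrices enter a loss through their product, as the key and query matrices of an attention head do, weight decay acts as a nuclear norm penalty under gradient flow. We ask which rank this produces in online training, where the learning rate $\eta$ is constant and the gradient noise never vanishes. For the diffusion limit of SGD with isotropic noise of variance $\sigma^2$ in dimension $d$, we prove a phase transition at the decay strength $\lambda_c=\eta\sigma^2d/2$.

Our main theorem holds for every smooth loss on which training stays bounded: if $\lambda<\eta\sigma^2(d/2-j)$, the $j$-th singular value of the product does not vanish. A narrow head therefore keeps its full rank below the threshold, even when the nuclear norm minimizer is zero. For a class of possibly nonconvex losses we prove a matching upper bound, so that the rank is $\frac d2(1-\lambda/\lambda_c)_++O(\sqrt d)$, capped by the head dimension. For the 2-layer linear network we determine the limiting rank exactly. In high dimension it equals the nuclear norm prediction above $\lambda_c$ and is full below it.

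## 1 Introduction

A standard attention head depends on its weights only through the products $W_K^\top W_Q$ and $PW_V$. Both have the form $W=AB^\top$ with $A,B\in\mathbb R^{d\times r}$, where the head dimension $r$ is smaller than the model dimension $d$. With weight decay, the objective reads
$$L(AB^\top,\theta)+\tfrac\lambda2\left(\|A\|^2+\|B\|^2\right),\tag{1}$$
where $\theta$ collects the other parameters. Kobayashi, Akram and von Oswald [1] proved that under gradient flow, (1) merges exponentially fast with $L(W,\theta)+\lambda\|W\|_*$. They also observed that weight decay lowers the rank of attention layers trained online. Their general theorems compare two objectives, and leave open which rank online training reaches.

Gradient noise cannot be neglected in this question. In one step, weight decay shrinks a column of $(A,B)$ by a fraction $\eta\lambda$, while noise inflates it by about $\eta^2\sigma^2d/2$. This suggests a threshold at
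$$\lambda_c=\eta\sigma^2d/2 .$$
The count ignores the loss, whose gradient can be much larger than both terms and can point in any direction. We show that the threshold nevertheless holds. Our contributions are as follows.

- **A lower bound for every loss.** The $j$-th singular value of $W$ persists whenever $j\le r$ and $j<\frac d2(1-\lambda/\lambda_c)$ (Theorem 3.2). Neither convexity nor a balanced or aligned initialization is needed.
- **A matching upper bound.** If the gradient is a restoring force plus a term of bounded nuclear norm, all but $O(\sqrt d)$ of the later singular values vanish exponentially fast. Above $\lambda_c$, the rank is bounded independently of $d$ (Theorem 3.3).
- **An exact solution.** For the 2-layer linear network studied in [1], the limiting rank is determined by the Lyapunov exponents of a linear equation. We compute these in high dimension (Theorems 3.5 and 3.6).

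These theorems concern the diffusion limit of SGD. Section 3.5 gives a version of each side of the transition for the discrete iterates.

## 2 Related Work

The link between factorized $L2$-regularization and the nuclear norm is classical [2], and was extended to critical points and to the optimization trajectory in [3, 1].

Work on stochastic training has mostly found that noise strengthens the low-rank bias. Galanti et al. [4] bound an approximate rank by a multiple of the batch size over $\eta\lambda$. Wang and Jacot [3] show that low-rank regions of deep linear networks are absorbing when the learning rate is small enough. Chen et al. [5] prove a noise-induced collapse, and solve a teacher–student model under assumptions that decouple the singular modes. Ziyin et al. [6] use Lyapunov exponents to decide whether a saddle attracts SGD. Closest to our setting, Varre et al. [7] show that label noise drives a determinant of the weights of a 2-layer linear network to zero, and trace this to a repulsion between eigenvalues.

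In contrast, we count the singular values that survive, and our lower bound holds for an arbitrary loss. It shows that noise can also prevent collapse. This effect comes from the motion of the singular vectors, which a decoupled analysis omits. Noise and decay are known to compete over the norm of the weights [8], and noise is known to affect the balance of the two factors [9]. On the empirical side, Han et al. [10] report that attention matrices stay near full rank at the default decay and lose rank at larger values.

Our proofs adapt several known ideas. Equally spaced Lyapunov exponents for isotropic random products appear in [11]. Lemma A.2 is an identity of Jarzynski type [12], related to the entropy arguments of Furstenberg [13] and Baxendale [14]. The passage from growth near a boundary to survival follows the theory of stochastic persistence [15]. The Riccati structure in the case study appears in [16] and, with noise, in [17].

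## 3 Theoretical results

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $s_1(\cdot)\ge s_2(\cdot)\ge\dots$ for singular values. Set
$$Z=\begin{pmatrix}A\\B\end{pmatrix},\qquad H(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
We assume that $\lambda>0$, that $r<d$, and that the initial value $Z_0$ has rank $r$. Proofs are in Appendix A.

#### 3.1.1 Considered dynamics

Given an estimate $\hat G_n$ of $G=\nabla_WL$, one step of SGD on (1) is
$$Z_{n+1}=(1-\eta\lambda)Z_n-\eta H(\hat G_n)Z_n.\tag{2}$$
The noise is *isotropic* if $\hat G_n-G$ has centered, uncorrelated entries of variance $\sigma^2$. An example is $\sigma xy^\top$ with independent, centered and whitened $x,y$. Put $\tau=\eta\sigma^2>0$ and $t=\eta n$. The diffusion limit of (2) is the Itô equation
$$\mathrm dZ=-\big(\lambda I+H(G_t)\big)Z\,\mathrm dt-\sqrt\tau\,H(\mathrm d\Xi)Z,\qquad G_t=G(W_t,\theta_t),\tag{3}$$
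where $\Xi$ is a standard $d\times d$ Brownian motion.

The parameters $\theta_t$ may follow any diffusion whose coefficients depend on $(W,\theta)$ and whose driving Brownian motion $\Xi'$ is independent of $\Xi$. All coefficients are locally Lipschitz, and no solution explodes. We define
$$\lambda_c=\frac{\tau d}2,\qquad\lambda_j=\tau\Big(\frac d2-j\Big).$$
The following condition is the stochastic counterpart of the boundedness assumption in [1].

**(B)** The laws of $(Z_t,\theta_t)$, $t\ge0$, are tight, and $\sup_t\mathbb E\|G_t\|^2<\infty$.

#### 3.1.2 Limiting rank

For events $E_t$, write $\overline{\mathbb P}(E_t)=\limsup_{N\to\infty}\frac1N\int_0^N\mathbb P(E_t)\,\mathrm dt$. We say that an index $j\le r$

- *persists* if $\lim_{\delta\to0}\overline{\mathbb P}\big(s_j(W_t)\le\delta\big)=0$;
- *collapses* if $s_j(W_t)\to0$ exponentially fast, almost surely.

Persistence implies $\mathbb P(s_j(W_t)\to0)=0$. The *limiting rank* is $k$ if the first $k$ indices persist and the others collapse.

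#### 3.1.3 Balancedness

Let $Q=Z^\top JZ=A^\top A-B^\top B$, and call $Z$ *balanced* if $Q=0$. The decay of $Q$ proved in [1] survives the noise.

**Lemma 3.1.** *Almost surely, $Q_t=e^{-2(\lambda+\lambda_c)t}Q_0$.*

The two regularized losses therefore still merge. As we show next, this does not determine the rank.

### 3.2 A lower bound on the rank for every loss

**Theorem 3.2.** *Assume (B). Every index $j\le r$ with $\lambda<\lambda_j$ persists. In particular, if $\lambda<\lambda_c(1-2r/d)$, the limiting rank is $r$.*

To see the mechanism, suppose that $W$ has rank $j-1$. The block of the noise orthogonal to its singular vectors then has no effect on $W$, so the gradient is independent of that block. An unused direction is constantly rotated by this hidden noise. We show that a gradient which does not see the rotation can contract the direction only by a factor bounded in probability, however large it is and however long it acts. What remains is growth at rate at least $\lambda_j-\lambda$.

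### 3.3 A matching upper bound

An upper bound needs a limit on the signal, since a loss can demand any rank.

**Theorem 3.3.** *Suppose that $\|G(W,\theta)-\mu W\|_*\le\Gamma$ everywhere, for some $\mu>0$. Then an index $j\le r$ collapses whenever*
$$\sum_{i=1}^j(\lambda-\lambda_i)_+>\Gamma .$$

For such losses, (B) holds as soon as $\theta_t$ is tight or absent (Appendix B). Combining the two theorems gives the rank law.

**Corollary 3.4.** *Assume (B) and the hypothesis of Theorem 3.3, and let $k_*=\frac d2(1-\lambda/\lambda_c)_+$. An index $j\le r$ persists if $j<k_*$, and collapses if $j>k_*+\sqrt{\Gamma d/\lambda_c}$. If $\lambda>\lambda_c$, it also collapses whenever $j\ge\Gamma/(\lambda-\lambda_c)$.*

For fixed $\lambda$, $\lambda_c$ and $\Gamma$, the loss thus affects the rank only at order $\sqrt d$. Noise can move the rank in either direction. For large $\tau$, the indices below $d/2$ persist and those above $d/2$ collapse, whatever the rank of the nuclear norm minimizer.

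### 3.4 Case study: 2-layer linear network

Consider $L(W)=\frac12\|W-S\|^2$ with no other parameters. This is linear regression with whitened inputs, and (3) models its training when isotropic label noise dominates the gradient noise. The nuclear norm minimizer of rank at most $r$ has rank $\#\{j\le r:s_j(S)>\lambda\}$.

Let $\Psi_t$ solve the linear equation
$$\mathrm d\Psi=H(S)\Psi\,\mathrm dt-\sqrt\tau\,H(\mathrm d\Xi)\Psi,\qquad\Psi_0=I,$$
and let $\kappa_j=\lim_t\frac1t\log s_j(\Psi_t)$ be its Lyapunov exponents. They are deterministic and do not depend on $\lambda$ or $r$.

**Theorem 3.5.** *An index $j\le r$ persists if $\kappa_j>\lambda$ and collapses if $\kappa_j<\lambda$. Moreover, for $k<d$,*
$$\sum_{j\le k}\kappa_j=\sum_{j\le k}\lambda_j+\int\langle S,O\rangle\,\nu_k(\mathrm dO).\tag{4}$$
*Here $\nu_k$ is the unique stationary law of the diffusion $\mathrm dO=\mathcal A_O(S\,\mathrm dt-\sqrt\tau\circ\mathrm d\Xi)$ on partial isometries of rank $k$, with*
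$$\mathcal A_O(Y)=YO^\top O+OO^\top Y-OO^\top YO^\top O-OY^\top O .$$

Online training therefore thresholds the numbers $\kappa_j$ in place of $s_j(S)$. For $S=0$ we get $\kappa_j=\lambda_j$, so none of the thresholds in Theorem 3.2 can be raised. In high dimension the exponents become explicit.

**Theorem 3.6.** *Fix $r$, $\lambda_c$ and the nonzero singular values of $S$, assumed distinct. Let $d\to\infty$ with $\tau=2\lambda_c/d$. Then for every $j\le r$,*
$$\kappa_j\longrightarrow\max\big(s_j(S),\lambda_c\big).$$
*Hence, for fixed $\lambda\notin\{\lambda_c,s_1(S),s_2(S),\dots\}$ and all large $d$, the limiting rank is*
$$\#\{j\le r:s_j(S)>\lambda\}\ \text{ if }\lambda>\lambda_c,\qquad r\ \text{ if }\lambda<\lambda_c .$$

The departure from the minimizer is also visible in norm. From a balanced initialization, almost surely,
$$\liminf_{t\to\infty}\frac1t\int_0^t\|W_u\|_*\,\mathrm du\ \ge\ \sum_{j\le r}(\kappa_j-\lambda).\tag{5}$$
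For $\lambda<\lambda_c$, each index without signal adds about $\lambda_c-\lambda$ to the right side.

### 3.5 Weight decay with discrete SGD

Above the threshold, collapse holds for the iterates (2) under arbitrary noise.

**Proposition 3.7.** *Let $\eta\lambda\le1$. Suppose that, conditionally on the past, $\|\mathbb E\hat G_n\|_*\le\Gamma$, and that $\mathbb E\hat G_n\hat G_n^\top\preceq vI$ and $\mathbb E\hat G_n^\top\hat G_n\preceq vI$. Then index $j$ collapses whenever $\lambda-\frac\eta2(v+\lambda^2)>\Gamma/j$.*

For isotropic noise one can take $v=\sigma^2d+\Gamma^2$, so the threshold is $\lambda_c+O(\eta)$. For a key-query product, $\Gamma$ can be taken to be the largest squared token norm times a bound on the $\ell_1$ norm of the gradient with respect to the attention logits.

Persistence also transfers, over an infinite horizon and without Gaussian noise.

**Proposition 3.8.** *Let $G=G(W)$ be bounded and locally Lipschitz. Let $\hat G_n=G(W_n)+\sqrt{\tau/\eta}\,\Xi_n$, where the $\Xi_n$ are i.i.d., bounded and centered, with identity covariance. Suppose that the iterates are tight, uniformly in $n$ and in small $\eta$. If $j\le r$ and $\lambda<\lambda_j$, then*
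$$\lim_{\delta\to0}\ \limsup_{\eta\to0}\ \limsup_{N\to\infty}\ \frac1N\sum_{n<N}\mathbb P\big(s_j(W_n)\le\delta\big)=0 .$$

## 4 Discussion

The equivalence between weight decay and the nuclear norm holds on both sides of $\lambda_c$. In the case study, it predicts the rank of a narrow head only above the threshold. Below $\lambda_r$, no smooth loss with bounded training can make the head rank deficient. Since $\sigma^2$ is inversely proportional to the batch size, the transition can be crossed at fixed weight decay by changing the batch size or the learning rate.

The lower bound uses isotropic noise of constant strength, independent of the noise in the other parameters. For a general loss it shows that singular values persist, but does not give their size. We do not treat the critical values of $\lambda$ or adaptive optimizers, and we report no experiments. Whether this transition explains the observations of [10] remains an empirical question.

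## A Proofs of theoretical results

### A.1 Proof of Lemma 3.1 and a volume formula

Let $\Phi_t$ solve the linear equation (3), with the same $G_t$ and with $\Phi_0=I$. Then $Z_t=\Phi_tZ_0$. We write $\Phi_{u,t}=\Phi_t\Phi_u^{-1}$, and use the same notation for other linear flows.

We have $H(Y)J=-JH(Y)$ and $H(\mathrm d\Xi)^2=d\,I\,\mathrm dt$. Itô's formula therefore gives
$$\Phi_t^\top J\Phi_t=e^{-2(\lambda+\lambda_c)t}J,\tag{6}$$
which proves Lemma 3.1. In Stratonovich form,
$$\mathrm d\Phi=-(\lambda+\lambda_c)\Phi\,\mathrm dt-H(G\,\mathrm dt+\sqrt\tau\circ\mathrm d\Xi)\Phi.\tag{7}$$

We will also use the identity
$$2H(W)=ZZ^\top-JZZ^\top J.\tag{8}$$
The eigenvalues of $H(W)$ are $\pm s_i(W)$. Hence $s_j(W)\le s_j(Z)^2/2$. Equality holds if $Q=0$, because the two terms in (8) then have orthogonal ranges.

Call a subspace with orthogonal projector $P$ *balanced* if $PJP=0$. By (6), $\Phi_t$ preserves this property. A balanced subspace has an orthonormal basis $\frac1{\sqrt2}\binom UV$, where $U$ and $V$ have orthonormal columns. It is determined by the partial isometry $O=UV^\top$, and $\operatorname{Tr}(H(Y)P)=\langle Y,O\rangle$. Finally, put $\operatorname{vol}X=\det(X^\top X)^{1/2}$.

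**Lemma A.1.** *Let $X_t=\Phi_tX_0$ have $k$ independent columns, and let $P$ project onto its range. Then*
$$\mathrm d\log\operatorname{vol}X=\Big[\sum_{i\le k}(\lambda_i-\lambda)-\operatorname{Tr}(H(G)P)+e(P)\Big]\mathrm dt-\sqrt\tau\operatorname{Tr}(H(\mathrm d\Xi)P),$$
*where $e(P)=\frac\tau2\big((\operatorname{Tr}JP)^2+\|PJP\|^2\big)\ge0$. The martingale has quadratic variation at most $\tau k\,\mathrm dt$.*

*Proof.* The first-order terms follow from the derivative of $\frac12\log\det$. The Itô term is
$$\tfrac\tau2\operatorname{Tr}\big(PH(\mathrm d\Xi)^2\big)-\tau\|PH(\mathrm d\Xi)P\|^2 .$$
Its first part is $\tau kd/2\;\mathrm dt$. Take an orthonormal basis $\binom{F_1}{F_2}$ of the range, and write $F_1^\top F_1=(I+K)/2$ and $F_2^\top F_2=(I-K)/2$. Then
$$\|PH(\mathrm d\Xi)P\|^2=\big(2\|F_1\|^2\|F_2\|^2+2\|F_1F_2^\top\|^2\big)\mathrm dt=\tfrac12\big(k^2+k-(\operatorname{Tr}K)^2-\|K\|^2\big)\mathrm dt .$$
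The matrix $K$ represents $PJP$, and $\tau kd/2-\tau k(k+1)/2=\sum_{i\le k}\lambda_i$. The quadratic variation is $4\tau\|F_1F_2^\top\|^2\,\mathrm dt\le\tau k\,\mathrm dt$. ∎

### A.2 Proof of Theorem 3.2

We first bound the growth of the flow under a prescribed gradient. We then reduce the dynamics at a rank-deficient point to that case, and deduce persistence.

#### A.2.1 Growth under a prescribed gradient

**Lemma A.2.** *Let $m\ge2$, and let $C_t\in\mathbb R^{m\times m}$ be any deterministic continuous path. Let $\mathrm dh=-H(C\,\mathrm dt+\sqrt\tau\circ\mathrm d\Xi)h$ with $h_0=I$. For all $\varepsilon,T>0$,*
$$\mathbb P\big(\log\|h_T\|_{\rm op}\le(\tau(m-1)-\varepsilon)T\big)\le e^{-(m-1)\varepsilon T}+e^{-\varepsilon^2T/(8\tau)} .$$

*Proof.* Let $z=\frac1{\sqrt2}\binom{u_0}{v_0}$, where $u_0,v_0$ are uniform unit vectors, independent of each other and of $\Xi$. By (6), the direction of $h_tz$ is $\frac1{\sqrt2}\binom{u_t}{v_t}$ with unit vectors $u_t,v_t$. The formula of Lemma A.1, with $d=m$ and $\lambda=-\tau m/2$, gives
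$$\log\|h_Tz\|=\tau(m-1)T-\int_0^Tu_t^\top C_tv_t\,\mathrm dt-\sqrt\tau\,\beta_T,$$
where $\beta$ is a standard Brownian motion.

The pair $(u,v)$ is a diffusion on a product of spheres, with generator $\mathcal L_0+b_t\cdot\nabla$ and drift $b_t=-\nabla(u^\top C_tv)$. The noise part $\mathcal L_0$ is elliptic and commutes with $O(m)\times O(m)$, so it preserves the uniform measure. Linear functions on a sphere are eigenfunctions of the Laplacian, so $\operatorname{div}b_t=2(m-1)u^\top C_tv$.

Let $w(t,\cdot)$ be the expectation of $\exp\int_t^T\operatorname{div}b$ given the position at time $t$. By the Feynman–Kac formula,
$$\partial_tw+\mathcal L_0w+\operatorname{div}(wb_t)=0,\qquad w(T,\cdot)=1 .$$
The uniform average of $w$ is thus constant in time, and
$$\mathbb E\exp\Big(2(m-1)\int_0^Tu_t^\top C_tv_t\,\mathrm dt\Big)=1 .$$
By Markov's inequality, the integral is at least $\varepsilon T/2$ with probability at most $e^{-(m-1)\varepsilon T}$. The Gaussian tail bound for $\beta_T$ gives the second term. ∎

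#### A.2.2 The hidden block of the noise

In this subsection and the next, start (3) from a balanced $Z_0$ of rank $k=j-1$, and put $m=d-k\ge2$. Split $\mathbb R^d=\mathbb R^k\oplus\mathbb R^m$. For a vector $\binom ab\in\mathbb R^{2d}$, set $x=\binom{a_2}{b_2}$ and $y=a_1-b_1$. Let $\mathcal N=\{x=0,\ y=0\}$.

Choose an orthogonal matrix $R_0=\operatorname{diag}(R_0^{(1)},R_0^{(2)})$ that maps $\mathcal N$ onto the range of $Z_0$. For a $d\times d$ matrix $Y$, put $K=(Y_{11}-Y_{11}^\top)/2$ and
$$\Omega(Y)=\operatorname{diag}\left(\begin{pmatrix}-K&Y_{21}^\top\\-Y_{21}&0\end{pmatrix},\begin{pmatrix}K&Y_{12}\\-Y_{12}^\top&0\end{pmatrix}\right).$$
Define a moving orthogonal frame by the Stratonovich equations
$$\mathrm dR=R\,\Omega(\circ\mathrm dY),\qquad\mathrm dY=R^{(1)\top}(G\,\mathrm dt+\sqrt\tau\circ\mathrm d\Xi)R^{(2)} .$$
By (7), every vector $z_t=e^{(\lambda+\lambda_c)t}R_t^\top\Phi_tf$ satisfies $\mathrm dz=-(H+\Omega)(\circ\mathrm dY)z$. Multiplying out the blocks gives
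$$\mathrm dy=\tfrac12(\circ\mathrm dY_{11}+\circ\mathrm dY_{11}^\top)y,\qquad\mathrm dx=-H(\circ\mathrm dY_{22})x+\begin{pmatrix}\circ\mathrm dY_{21}\,y\\-\circ\mathrm dY_{12}^\top\,y\end{pmatrix}.\tag{9}$$
In particular, $R_t^\top Z_t$ has range $\mathcal N$ at all times.

Let $\tilde\Xi=\int R^{(1)\top}\mathrm d\Xi\,R^{(2)}$, as an Itô integral. By Lévy's characterization, $(\tilde\Xi,\Xi')$ is a standard Brownian motion. The Itô correction in $Y$ is a fixed quadratic expression in $\mathrm d\tilde\Xi$. Hence, for a constant matrix $C^0$,
$$\mathrm dY=(R^{(1)\top}GR^{(2)}+C^0)\,\mathrm dt+\sqrt\tau\,\mathrm d\tilde\Xi .$$

The block $Y_{22}$ does not appear in $\Omega$ and does not act on $\mathcal N$. Thus $(R,R^\top Z,\theta)$ solves a closed, locally Lipschitz equation driven by $\Xi',\tilde\Xi_{11},\tilde\Xi_{12},\tilde\Xi_{21}$. Let $\mathcal V$ be the $\sigma$-field generated by these four paths. By pathwise uniqueness, $(R,Z,\theta)$ is $\mathcal V$-measurable, and so are $y$ and the forcing term in (9). The block $\tilde\Xi_{22}$ is independent of $\mathcal V$.

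Let $\mathrm dh=-H(\circ\mathrm dY_{22})h$ with $h_0=I$. Conditionally on $\mathcal V$, this is a flow as in Lemma A.2, for a $\mathcal V$-measurable path $C_t$. We say that $j$ *invades* if, for some $c>0$,
$$\mathbb P\big(\|h_T\|_{\rm op}\ge e^{(\lambda+\lambda_c+3c)T}\big)\to1\quad\text{as }T\to\infty,$$
uniformly over compact sets of such initial conditions. Since $\tau(m-1)=\lambda_j+\lambda_c$, Lemma A.2 shows that **$j$ invades whenever $\lambda<\lambda_j$.**

#### A.2.3 Growth of every unused direction

**Lemma A.3.** *If $j$ invades with constant $c$, then*
$$\mathbb P\big(\operatorname{dist}(\Phi_Tf,\operatorname{range}Z_T)\le e^{cT}\big)\to0,$$
*uniformly over the same compact sets and over unit vectors $f\perp\operatorname{range}Z_0$.*

*Proof.* It suffices to bound $\mathbb P(\|x_T\|\le\rho)$, where $\rho=e^{(\lambda+\lambda_c+c)T}$.

*Removing the forcing.* Let $\zeta$ be an independent uniform time in $[0,1]$. Define $x'$ by (9), after replacing the increments of $\tilde\Xi_{22}$ on $[0,\zeta]$ with an independent copy. Given $\zeta$, $\mathcal V$ and the later increments, $x_T$ and $x'_T$ are i.i.d. Put $\Delta=x_\zeta-x'_\zeta$, so that $x_T-x'_T=h_{\zeta,T}\Delta$. Jensen's inequality gives
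$$\mathbb P(\|x_T\|\le\rho)^2\le\mathbb P(\|x_T\|\le\rho,\ \|x_T'\|\le\rho)\le\mathbb P(\|h_{\zeta,T}\Delta\|\le2\rho).\tag{10}$$

*The difference is nonzero.* Let $x''$ use the independent copy at all times, so that $x''=x'$ on $[0,\zeta]$. Summed over coordinates, the quadratic variation rates of $x-x''$ and of $x$ are
$$\tau m(\|x\|^2+\|x''\|^2)\quad\text{and}\quad\tau m(\|x\|^2+2\|y\|^2).$$
A continuous semimartingale accumulates no quadratic variation on its zero set. Hence, for almost every $t$, the equality $x_t=x_t''$ forces $x_t=0$ and then $y_t=0$. This is impossible, because the flow of $z$ is invertible and preserves $\mathcal N$, while $z_0\notin\mathcal N$. So $\Delta\ne0$ almost surely.

Solutions depend continuously in probability on their initial conditions. The variables $1/\|\Delta\|$, $\int_0^2\|C_t\|^2\mathrm dt$ and $\sup_{t\le2}\|h_t\|_{\rm op}$ are therefore tight, uniformly over the compact set.

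*Alignment with the growing direction.* Let $v$ be a top right singular vector of $h_{\zeta+1,T}$. Then
$$\|h_{\zeta,T}\Delta\|\ge\frac{\|h_T\|_{\rm op}}{\|h_{\zeta+1}\|_{\rm op}}\,\big|\langle v,h_{\zeta,\zeta+1}\Delta\rangle\big|.\tag{11}$$
Given $\zeta$ and $\mathcal V$, the variables $v$, $h_{\zeta,\zeta+1}$ and $\Delta$ are independent.

Suppose first that $C=0$. The matrices $H(Y)$ generate the Lie algebra of $O(m,m)$. By Hörmander's theorem, $h_1$ has a density on the identity component of this group. That component acts irreducibly on $\mathbb R^{2m}$. So for unit vectors $v,v'$, the analytic function $h\mapsto\langle v,hv'\rangle$ is not identically zero, and its zero set has measure zero. By compactness,
$$p(\varepsilon):=\sup_{v,v'}\mathbb P(|\langle v,h_1v'\rangle|\le\varepsilon)\to0\quad\text{as }\varepsilon\to0 .$$
For a general $C$, Girsanov's theorem and the Cauchy–Schwarz inequality bound the corresponding probability by $p(\varepsilon)^{1/2}\exp\big(\frac1{2\tau}\int_0^2\|C_t\|^2\mathrm dt\big)$.

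It follows that, with probability tending to one uniformly, the right side of (11) is at least $e^{-cT}\|h_T\|_{\rm op}\ge e^{cT}\rho$. Now apply (10). ∎

#### A.2.4 From growth to persistence

We return to an arbitrary $Z_0$ of rank $r$. The next lemma completes the proof of Theorem 3.2.

**Lemma A.4.** *Assume (B). If the indices $1,\dots,j$ invade, then $j$ persists.*

*Proof.* We show by induction on $j$ that $\overline{\mathbb P}(s_j(Z_t)\le\delta)\to0$ as $\delta\to0$. This suffices, since tightness, $Q_t\to0$ and (8) give $s_j(W_t)-s_j(Z_t)^2/2\to0$ in probability.

Let $\xi_t=\log s_j(Z_t)$ and $\Delta_t=\xi_{t+T}-\xi_t$. We have $|\Delta_t|\le\max_\pm\log\|\Phi_{t,t+T}^{\pm1}\|_{\rm op}$. Apply Lemma A.1 to each column of $\Phi_{t,t+T}$, and use (6) for the inverse. By (B), there is a constant $C_1$ such that
$$\mathbb E\Delta_t^2\le C_1^2T^2\qquad\text{for all }t\ge0,\ T\ge1.\tag{12}$$

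*Growth near the boundary.* Fix $\varepsilon>0$. By tightness and induction, there is a compact set $\mathcal K$ of states with $\overline{\mathbb P}((Z_t,\theta_t)\notin\mathcal K)\le\varepsilon$, on which $s_{j-1}(Z)>0$ if $j>1$. Let $\mathcal K_0\subset\mathcal K$ be the subset where $s_j(Z)=0$ and $Q=0$. Choose $T\ge1$ so that the probability in Lemma A.3 is less than $\varepsilon$ on $\mathcal K_0$.

Start the process from $(Z,\theta)\in\mathcal K$, and let $F$ consist of $j$ leading left singular vectors of $Z$. Put
$$\Lambda=\operatorname{vol}(\Phi_TF)\prod_{i<j}\frac{s_i(Z)}{s_i(\Phi_TZ)} .$$
Since $\prod_{i\le j}s_i(\Phi_TZ)\ge\operatorname{vol}(\Phi_TF)\prod_{i\le j}s_i(Z)$, we have $s_j(\Phi_TZ)\ge\Lambda\,s_j(Z)$. On $\mathcal K_0$, the variable $\Lambda$ is the distance in Lemma A.3, with $f$ the last column of $F$.

The triples $(Z,\theta,F)$ form a compact set, on which $\Lambda$ is continuous in probability. Hence $\mathbb P(\Lambda\le e^{cT})$ is upper semicontinuous. So there is $\delta>0$ such that this probability is less than $\varepsilon$ whenever $s_j(Z)\le\delta$ and $\|Q\|\le\delta$. By the Markov property and Lemma 3.1, the events
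$$E_t=\{\xi_t\le\log\delta,\ \Delta_t\le cT\}$$
satisfy $\overline{\mathbb P}(E_t)\le2\varepsilon$.

*Time spent near the boundary.* For $M>0$, let $\varphi\le0$ vanish on $[\log\delta,\infty)$, with $\varphi'=1$ below $\log\delta-M$ and $\varphi'$ decreasing linearly to $0$ in between. Then
$$\varphi(\xi_{t+T})-\varphi(\xi_t)\ge\varphi'(\xi_t)\Delta_t-\frac{\Delta_t^2}{2M}\ge cT\varphi'(\xi_t)-(cT+|\Delta_t|)\mathbf 1_{E_t}-\frac{\Delta_t^2}{2M}.$$
Take expectations and integrate over $t\in[0,N]$. The left side telescopes to at most $-\int_0^T\mathbb E\varphi(\xi_t)\,\mathrm dt$, which is finite. Divide by $N$, and use (12) with the Cauchy–Schwarz inequality. This gives
$$\overline{\mathbb P}(\xi_t\le\log\delta-M)\le\Big(1+\frac{C_1}c\Big)\sqrt{2\varepsilon}+\frac{C_1^2T}{2cM}.$$
The constants $c$ and $C_1$ do not depend on $\varepsilon$. Let $M\to\infty$ and then $\varepsilon\to0$. ∎

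### A.3 Proof of Theorem 3.3 and Corollary 3.4

For a set $I$ of columns, let $Z_I$ be the corresponding submatrix and $P_I$ the projector onto its range. We first note that
$$s_j(Z)\le\binom rj^{1/2}\max_{|I|=j}s_j(Z_I).\tag{13}$$
Indeed, let $U,\Sigma,V$ be the leading rank-$j$ part of the SVD of $Z$. By the Cauchy–Binet formula, some $j\times j$ submatrix $V_I$ has $|\det V_I|\ge\binom rj^{-1/2}$. Its singular values are at most $1$, so each is at least $\binom rj^{-1/2}$. Now use $U^\top Z_I=\Sigma V_I^\top$.

Fix $I$ with $|I|=j$. Let $a=\#\{i\le j:\lambda_i>\lambda\}$, which is less than $j$, and let $\gamma=\sum_{i\le j}(\lambda-\lambda_i)_+-\Gamma>0$. Define
$$\chi=\log\operatorname{vol}Z_I-\tfrac12\log\sum_{I'\subset I,\ |I'|=a}(\operatorname{vol}Z_{I'})^2 ,$$
where the empty volume is $1$. Up to a bounded term, $\chi$ equals $\sum_{a<i\le j}\log s_i(Z_I)$.

Apply Lemma A.1 to every volume. The log-sum-exp function is convex, so its Itô term only lowers the drift of $\chi$. That drift is thus at most
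$$\sum_{a<i\le j}(\lambda_i-\lambda)+\max_{I'}\big[-\operatorname{Tr}\big(H(G)(P_I-P_{I'})\big)\big]+e(P_I).$$
The matrix $P_I-P_{I'}$ is a projector, so $G-\mu W$ contributes at most $\Gamma$ to the maximum. By (8), $\mu W$ contributes at most
$$\tfrac\mu2\|Z^\top JP_I\|^2\le\tfrac\mu2\|Q\|^2/s_j(Z_I)^2 .$$
Also $\|P_IJP_I\|\le\|Q\|/s_j(Z_I)^2$. The drift is therefore at most
$$-\gamma+C\|Q_t\|^2\big(s_j(Z_I)^{-2}+s_j(Z_I)^{-4}\big).$$

Choose $0<\varepsilon<\min(\gamma,\lambda/2)$. By Appendix B, $\|Z_t\|$ grows at most polynomially. Hence for large $t$, the inequality $\chi_t\ge-\varepsilon t$ implies $s_j(Z_I)\ge e^{-2\varepsilon t}$, and the error term above is then $O(e^{-(4\lambda-8\varepsilon)t})$.

So after some finite time, $\chi_t+\varepsilon t$ has negative drift whenever it is nonnegative. Its martingale part has bounded quadratic variation rate, and is thus $o(t)$ almost surely. Considering the last time at which $\chi_t+\varepsilon t$ was negative, if there is one, we obtain $\chi_t\le-\varepsilon t+o(t)$. Hence $s_j(Z_I)$ decays exponentially. By (13) and (8), so does $s_j(W_t)$. This proves Theorem 3.3.

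For the corollary, note that $j<k_*$ implies $\lambda<\lambda_j$. We also have $(\lambda-\lambda_i)_+\ge\tau(i-k_*)_+$, so
$$\sum_{i\le j}(\lambda-\lambda_i)_+\ge\tfrac\tau2(j-k_*)_+^2=\frac{\lambda_c}d(j-k_*)_+^2 .$$
The last claim follows from $\lambda-\lambda_i>\lambda-\lambda_c$. ∎

### A.4 Proof of Theorem 3.5

*The exponents.* Under $\dot X=H(Y)X$, the projector onto the range of $X$ moves with velocity $H(Y)P+PH(Y)-2PH(Y)P$. For a balanced subspace, the upper right block of $2P$ is $O=UV^\top$, and this gives $\dot O=\mathcal A_O(Y)$. So $\Psi_t$ moves balanced subspaces by the stated diffusion.

The map $\mathcal A_O$ is the orthogonal projection onto the tangent space, followed by doubling of the component $UKV^\top$ with $K$ antisymmetric. The diffusion is thus elliptic. Its state space is compact, and connected for $k<d$. It therefore has a unique stationary law $\nu_k$ and is uniformly ergodic. By Lemma A.1, for every orthonormal basis $F$ of a balanced $k$-dimensional subspace,
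$$\tfrac1t\log\operatorname{vol}(\Psi_tF)\to\sum_{j\le k}\lambda_j+\int\langle S,O\rangle\,\nu_k(\mathrm dO).\tag{14}$$
The convergence holds almost surely, and in probability uniformly in $F$.

By (6), $\log(\Psi_t^\top\Psi_t)+2\lambda_ctI$ anticommutes with $J$, so it has the form $H(Y)$. The leading $k$ right singular vectors of $\Psi_t$ can thus be chosen to span a balanced subspace. Pick finitely many balanced frames $F_l$ whose exterior products span those of all balanced frames. Then
$$\max_l\operatorname{vol}(\Psi_tF_l)\le\prod_{i\le k}s_i(\Psi_t)\le C\max_l\operatorname{vol}(\Psi_tF_l).$$
Together with (14), this proves (4).

*Persistence.* Put $\bar\Psi_t=e^{-\lambda t}\Psi_t$. Variation of constants gives
$$\tfrac{\mathrm d}{\mathrm dt}(\bar\Psi^{-1}\Phi)=-\bar\Psi^{-1}H(W)\Phi.\tag{15}$$
Start from a balanced $Z_0$ of rank $j-1$. Let $F$ be an orthonormal basis of its range, and extend it to a balanced orthonormal frame $[F,f]$.

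By (6), $Z_t^\top J\Phi_t[F,f]=0$. By (8), $H(W_t)$ then acts on $\Phi_t[F,f]$ as $\frac12Z_tZ_t^\top$. It follows from (15) that $\bar\Psi_t^{-1}Z_t$ has constant range, and that $\Phi_tf-\bar\Psi_tf\in\operatorname{range}Z_t$. In the notation of (9), the vector $f$ has $y=0$. Therefore
$$e^{-(\lambda+\lambda_c)T}\|h_T\|_{\rm op}\ge\operatorname{dist}(\Phi_Tf,\operatorname{range}Z_T)=\frac{\operatorname{vol}(\bar\Psi_T[F,f])}{\operatorname{vol}(\bar\Psi_TF)} .$$
By (14) and (4), the right side grows at rate $\kappa_j-\lambda$, uniformly in probability. So if $\kappa_j>\lambda$, the indices $1,\dots,j$ invade, and Lemma A.4 applies.

*Collapse.* Let $Z_0$ be arbitrary. By (8), $2H(W)Z=ZZ^\top Z-JZQ$. Hence (15) gives
$$\tfrac{\mathrm d}{\mathrm dt}\big(\bar\Psi^{-1}ZZ^\top\bar\Psi^{-\top}\big)\preceq\|Q\|\,\|Z\|^2\,\bar\Psi^{-1}\bar\Psi^{-\top}.$$
Integrating from $u$ to $t$ and applying Weyl's inequality,
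$$s_j(Z_t)^2\le\|Z_u\|^2s_j(\bar\Psi_{u,t})^2+\int_u^t\|Q_s\|\,\|Z_s\|^2\,\|\bar\Psi_{s,t}\|_{\rm op}^2\,\mathrm ds.\tag{16}$$

By Oseledets' theorem [18], $(\Psi_t^\top\Psi_t)^{1/2t}$ converges almost surely. The limit has an orthonormal eigenbasis $(e_i)$ with $\|\Psi_te_i\|=e^{\kappa_it+o(t)}$. The same theorem applied to $\Psi^{-\top}$ gives $\|\Psi_t^{-\top}e_i\|=e^{-\kappa_it+o(t)}$. Write $\Psi_{u,t}=\sum_l(\Psi_te_l)(\Psi_u^{-\top}e_l)^\top$ and drop the first $i-1$ terms. This shows that
$$s_i(\bar\Psi_{u,t})\le e^{(\kappa_i-\lambda)(t-u)+o(t)}\qquad\text{uniformly in }u\le t .$$

Take $u=(1-\varepsilon)t$ in (16), and recall that $\|Z_t\|$ grows at most polynomially. The two terms have exponential rates at most $2\varepsilon(\kappa_j-\lambda)$ and $-2\lambda(1-\varepsilon)+2\varepsilon|\kappa_1-\lambda|$. If $\kappa_j<\lambda$, both rates are negative for small $\varepsilon$. ∎

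*Proof of (5).* For balanced $Z_0$, the matrices $Z_t$ and $\bar\Psi_tZ_0$ have the same range, and $\operatorname{Tr}(H(W)P)=\|W\|_*$. Lemma A.1 gives
$$\int_0^t\|W_u\|_*\,\mathrm du=\log\operatorname{vol}(\bar\Psi_tZ_0)-\log\operatorname{vol}Z_t .$$
Now use (14) and the polynomial bound on $\|Z_t\|$. ∎

### A.5 Proof of Theorem 3.6

Write $s_i=s_i(S)$ and $K_k=\sum_{i\le k}\kappa_i$. We show that $K_k\to\sum_{i\le k}\max(s_i,\lambda_c)$ for each $k\le r$. All constants below are independent of $d$.

*Upper bound.* Let $\Pi$ project onto the range of $H(S)$, whose dimension is fixed. For a constant $w\ge1$, put $D=I+(w-1)\Pi$. Let $X_t=\Psi_tX_0$ have $k$ independent columns, and let $P_D$ project onto the range of $D^{1/2}X$.

For fixed vectors $x,y$, the process $x^\top H(\Xi)y$ has quadratic variation rate at most $\|x\|^2\|y\|^2$. Hence $H(\mathrm d\Xi)DH(\mathrm d\Xi)=(d\,I+O(1))\,\mathrm dt$ in operator norm. As in Lemma A.1, the process $\phi=\frac12\log\det(X^\top DX)$ has quadratic variation rate $O(\tau)$ and drift
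$$\operatorname{Tr}\big(P_D(H(S)+\lambda_cD^{-1})\big)+O(\tau).\tag{17}$$
The matrix $H(S)+\lambda_cD^{-1}$ has eigenvalues $\pm s_i+\lambda_c/w$ on the range of $\Pi$, and $\lambda_c$ elsewhere. Since $\phi-\log\operatorname{vol}X$ is bounded, Ky Fan's inequality gives
$$K_k\le\sum_{i\le k}\max(s_i,\lambda_c)+k\lambda_c/w+O(\tau).$$
Let $d\to\infty$ and then $w\to\infty$.

*Growth from the signal subspace.* Suppose that $s_k>\lambda_c$, and put $g=s_k-\max(s_{k+1},\lambda_c)>0$. Let $F_*$ consist of the leading $k$ eigenvectors of $H(S)$, which span a balanced subspace. Start from $X_0=F_*$ and set
$$\psi=-\tfrac12\log\det(F_*^\top P_DF_*)=\phi-\log|\det F_*^\top X|-\tfrac k2\log w .$$
Then $\psi\ge0$ and $\psi_0=0$.

While $\psi\le2$, the matrix $X(F_*^\top X)^{-1}$ is bounded. So $\log|\det F_*^\top X|$ has drift $\sum_{i\le k}s_i+O(\tau)$ and quadratic variation rate $O(\tau)$. The matrix in (17) has a spectral gap of at least $g$ after its $k$-th eigenvalue, and
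$$k-\operatorname{Tr}(F_*^\top P_DF_*)\ge1-e^{-2\psi}.$$
The drift of $\psi$ is therefore at most $k\lambda_c/w-g(1-e^{-2\psi})+O(\tau)$. For a large fixed $w$ and large $d$, this is at most $-g/2$ when $\psi\in[1,2]$.

Take $\alpha=c_0/\tau$ with $c_0>0$ small. The drift of $e^{\alpha\psi}$ is nonpositive for $\psi\in[1,2]$, and at most $C\alpha e^\alpha$ for $\psi\le1$. So $\psi$ reaches $2$ before time $T=d^3$ with probability at most $e^{-2\alpha}(1+C\alpha Te^\alpha)$, which tends to zero. Up to that hitting time, use $\operatorname{vol}X\ge|\det F_*^\top X|$. Afterwards, Lemma A.1 bounds the drift of $\log\operatorname{vol}X$ below by a constant. We obtain
$$\mathbb E\log\operatorname{vol}(\Psi_TF_*)\ge\Big(\sum_{i\le k}s_i-o(1)\Big)T.\tag{18}$$

*The stationary law is spread out.* Let $\rho$ be the smooth positive density of $\nu_k$ with respect to the uniform measure, and let $\mathcal I=\int\|\nabla\rho\|^2/\rho$. The noise part of the generator preserves the uniform measure, by rotation invariance. Testing stationarity against $\log\rho$ therefore gives
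$$\frac\tau2\,\mathcal I\le\frac\tau2\int\frac{\|\mathcal A_O\nabla\rho\|^2}\rho=\int\langle\mathcal A_OS,\nabla\rho\rangle\le2\|S\|\sqrt{\mathcal I}.$$
Thus $\mathcal I=O(d^2)$.

Haar measure on $SO(d)$ satisfies a logarithmic Sobolev inequality with constant $O(1/d)$ in the Frobenius metric [19]. The uniform measure on partial isometries is the image of Haar measure on $SO(d)^2$ under a $\sqrt2$-Lipschitz map. In particular, $\int\rho\log\rho=O(d^2)$.

Let $F'$ be a fixed balanced frame and $F$ a uniform one. Then $F'^\top F$ is the average of two independent $k\times k$ corners of Haar orthogonal matrices. Such a corner has density proportional to $\det(I-MM^\top)^{(d-2k-1)/2}$ on $\|M\|_{\rm op}\le1$ [19], and this density is $O(d^{k^2/2})$. Since $|\det|^{-1/2}$ is locally integrable,
$$\mathbb E|\det F'^\top F|^{-1/2}=O(d^{k^2/2}).$$
The entropy inequality $\int\rho f\le\int\rho\log\rho+\log\int e^f$ now gives
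$$\mathbb E_{F\sim\nu_k}\log|\det F'^\top F|\ge-O(d^2),\qquad\text{uniformly in }F'.\tag{19}$$

*Lower bound.* Let $F\sim\nu_k$ be independent of $\Psi_T$. Let $F'$ be an orthonormal basis of the range of $\Psi_T^\top F_*$, which is balanced. By stationarity,
$$TK_k=\mathbb E\log\operatorname{vol}(\Psi_TF)\ge\mathbb E\log|\det F_*^\top\Psi_TF|=\mathbb E\log\operatorname{vol}(\Psi_T^\top F_*)+\mathbb E\log|\det F'^\top F| .$$
The matrix $\Psi_T$ is a limit of products of i.i.d. symmetric matrices, so $\Psi_T^\top$ has the same law as $\Psi_T$. With $T=d^3$, (18) and (19) give $K_k\ge\sum_{i\le k}s_i-o(1)$ whenever $s_k>\lambda_c$.

For the remaining indices, we use that $\kappa_j\ge\lambda_j$ when $j<d/2$. Otherwise, a decay strength between $\max(\kappa_j,0)$ and $\lambda_j$ would make $j$ persist by Theorem 3.2 and collapse by Theorem 3.5. Since $\lambda_j\to\lambda_c$, the lower bound on $K_k$ matches the upper bound for every $k\le r$. The statement on the rank follows from Theorem 3.5. ∎

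### A.6 Proof of Propositions 3.7 and 3.8

*Proposition 3.7.* Fix $j$ columns $Z_I$. If they are dependent, their volume stays zero. Otherwise, let $F$ be an orthonormal basis of their range, and put $M=(1-\eta\lambda)I-\eta H(\hat G_n)$. One step multiplies $(\operatorname{vol}Z_I)^{2/j}$ by
$$\det(F^\top M^2F)^{1/j}\le\tfrac1j\operatorname{Tr}(F^\top M^2F).$$
The conditional mean of the right side is at most
$$q=(1-\eta\lambda)^2+2\eta\Gamma/j+\eta^2v<1 .$$
By (13) and (8), $\mathbb E\,s_j(W_n)\le Cq^n$. The Borel–Cantelli lemma gives almost sure exponential decay. ∎

*Proposition 3.8.* Interpolate the iterates on the time scale $t=\eta n$. Per unit time, the conditional mean and covariance of the increments of $(Z,\Phi)$ converge locally uniformly to those in (3), and the jumps tend to zero. By the diffusion approximation theorem [20, Chapter 7], $(Z,\Phi)$ therefore converges in law on bounded time intervals as $\eta\to0$, along any convergent sequence of initial conditions.

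Repeat the proof of Lemma A.4, with $\overline{\mathbb P}$ now including an outer $\limsup_{\eta\to0}$. Three steps need checking.

1. The step matrices and their inverses are $I\mp\sqrt{\eta\tau}H(\Xi_n)+O(\eta)$. The log-norm of each column of $\Phi$ or $\Phi^{-\top}$ thus has increments with conditional mean and variance $O(\eta)$. This gives (12), uniformly in small $\eta$.
2. By weak convergence and compactness, $\mathbb P(\Lambda\le e^{cT})<\varepsilon$ for states in $\mathcal K$ once $s_j(Z)$, $\|Q\|$ and $\eta$ are small enough.
3. By tightness, weak convergence over a long fixed interval and Lemma 3.1, $\overline{\mathbb P}(\|Q_t\|>\delta)=0$ for every $\delta>0$.

The rest of the argument is unchanged. ∎

## B On the boundedness condition

Assume the hypothesis of Theorem 3.3, and let $N_t=\|Z_t\|^2$. By Itô's formula,
$$\mathrm dN=\big(-4\langle G,W\rangle+2(\lambda_c-\lambda)N\big)\mathrm dt-4\sqrt\tau\langle W,\mathrm d\Xi\rangle .$$
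We have $\|W\|\le N/2$ and
$$4\|W\|^2=\|Z^\top Z\|^2-\|Q\|^2\ge N^2/r-\|Q_0\|^2 .$$
The drift of $N$ is thus at most $-\mu N^2/r+C(1+N)$, and its quadratic variation rate is at most $4\tau N^2$. It follows that $N^2$ has drift at most $C'-N^2$, so $\sup_t\mathbb EN_t^2<\infty$. Since $\|G\|\le\mu N/2+\Gamma$, condition (B) holds whenever $\theta_t$ is tight.

The drift of $N$ is also bounded above by a constant. By Doob's inequality, $\mathbb E\sup_{n\le t\le n+1}N_t$ is bounded in $n$. The Borel–Cantelli lemma then gives $N_t=O(t^2)$ almost surely. The case study is covered with $\mu=1$ and $\Gamma=\|S\|_*$.
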